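# THE FINITE-SAMPLE LIST SPECTRUM OF PRODUCT CLASSES

Claude

*Autonomous unpublished manuscript*

## Abstract

How many examples does it take to learn $r$ classification tasks at once with $L$ guesses per point? Dewasurendra showed that the minimax error tends to $(1-L/M)_+$, where $M$ is the product of the least list sizes of the tasks. For $L\ge M$, that theorem gives only the union bound, of order $r/n$ after $n$ examples.

We determine the error up to constant factors, simultaneously for all $n$, $r$ and $L\ge M$. The constants depend only on which classes appear as factors. Every list-learnable class has one of five combinatorial types. With $t=1+\log(L/M)$, the $r$-th powers of the five types have effective dimensions of order

$$1,\qquad \log(2+r/t),\qquad 1+r/t,\qquad 1+\min\{r,(r/t)\log(1+r/t)\},\qquad r.$$

In particular, the cost of $r$ tasks at the critical list size is constant, logarithmic or linear in $r$. All three cases occur, and no other does. Below the critical size, for finite label sets, the error approaches its limit either at rate exactly $1/n$ or at least exponentially fast.

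The proof classifies the growth of an erasure entropy that is subadditive over factors. Exactly at the critical size, we combine it with a one-direction form of Pabbaraju's density theorem.

## 1 Introduction

A learner for the product class $\bigotimes_{j=1}^r\mathcal H_j$ must guess a whole tuple of labels. It can learn each factor separately and multiply the resulting lists, in which case the errors add. Hanneke et al. (2024a;b) asked whether this union bound can be improved, and how long the product list has to be.

Dewasurendra (2026) settled the second question. Let $\mathfrak R_L(n;\mathcal H)$ denote the minimax realizable error with lists of size $L$. Let $k_j$ be the least list size with which $\mathcal H_j$ is learnable, and put $M=\prod_jk_j$. The main theorem of that paper states that

$$\lim_{n\to\infty}\mathfrak R_L\Big(n;\bigotimes_j\mathcal H_j\Big)=\Big(1-\frac LM\Big)_+ .\tag{1}$$

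Its finite-sample bounds do not determine the speed of convergence. The lower bound concerns $L<M$ and never exceeds the limit. The upper bound for $L\ge M$ is $\sum_j\mathfrak R_{k_j}(n;\mathcal H_j)$, however large $L$ is.

We find the whole curve for $L\ge M$:

$$\mathfrak R_L\Big(n;\bigotimes_j\mathcal H_j\Big)\asymp\Big(1-\frac LB\Big)_+\min\Big\{1,\frac{\Phi}{n}\Big\}.\tag{2}$$

Here $B$ is the largest number of labels that can remain possible at a point after one example. The quantity $\Phi$ is an explicit function of $L/M$ and of the number of factors of each type.

The types record how an extra label can be attached to a large cube $[k]^m$. To defeat a list of size $M$, one factor must offer an extra label while the others keep almost all of their uncertainty. If the extra label is compatible with an entire facet of the cube, the factors can take turns, and the cost is linear in $r$. If it is compatible with only one vertex, exponentially many copies are needed to build $m$ hard points, and the cost is logarithmic. The main work is to show that nothing lies between the five behaviors.

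**Contributions.**

1. We prove the two-sided estimate (2), for heterogeneous factors and finite or infinite label sets.
2. We characterize the classes for which the union bound is tight at the critical list size. This answers the list form of the learning-curve question of Hanneke et al. (2024a).
3. We prove a dichotomy for the speed of convergence in (1) when $L<M$ and the label sets are finite.

## 2 Setting

Classes are nonempty. Domains and label sets are countable, which avoids questions of measurability. Logarithms are natural. For $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, put

$$\mathfrak R_L(n;\mathcal H)=\inf_A\ \sup_{D,\ h\in\mathcal H}\ \Pr\{h(X)\notin A(S)(X)\}.$$

The learner $A$ is randomized and outputs lists of size at most $L$. The sample $S$ consists of $n$ independent points from $D$ labeled by $h$, and $X\sim D$ is independent of $S$. The *list number* $K(\mathcal H)$ is the least $L$ for which this risk tends to zero.

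The product $\bigotimes_j\mathcal H_j$ consists of the maps $(x_j)_j\mapsto(h_j(x_j))_j$ with $h_j\in\mathcal H_j$. The marginal $D$ need not be a product measure. We write $\mathcal H^r$ for a power.

**Traces.** Let $W\subseteq\mathcal Y^m$. Its projection on $I\subseteq[m]$ is $W_I$. An *$i$-line* is a maximal nonempty subset of $W$ whose points agree outside coordinate $i$. A finite nonempty set is a *pseudo-cube of width $v$* if all its lines have at least $v$ points.

The $\ell$-DS dimension $d_\ell(W)$ is the largest $|I|$ for which $W_I$ contains a pseudo-cube of width $\ell+1$, or zero if there is none. A *trace* of $\mathcal H$ is its restriction to a tuple of points, with repetitions allowed. The dimension $d_\ell(\mathcal H)$ is the supremum of $d_\ell$ over traces. A set *occurs* in $\mathcal H$ if it is contained in a trace after an injective renaming of the labels in each coordinate.

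We use four known results.

- **(F1)** $K(\mathcal H)$ is the least $\ell$ with $d_\ell(\mathcal H)<\infty$ (Charikar & Pabbaraju, 2023).
- **(F2)** The one-inclusion $\ell$-list learner makes at most $d_\ell(\mathcal H)$ leave-one-out errors, for any label set. Hence $\mathfrak R_\ell(n;\mathcal H)\le d_\ell(\mathcal H)/(n+1)$ (Pabbaraju, 2026).
- **(F3)** If $W\subset\mathbb N^m$ is finite and $d_\ell(W)\le d$, then the monomials having at most $d$ exponents $\ge\ell$ span all real functions on $W$ (Hanneke et al., 2026, proof of Theorem 2.1).
- **(F4)** If $W\subseteq[b]^m$ and no projection on $d+1$ coordinates contains a product of $(\ell+1)$-element sets, then $|W|\le\ell^m(1+2^bm)^d$ (a weak form of the Sauer bound of Daniely et al., 2018, and Charikar & Pabbaraju, 2023).

**Fractional lists.** A *rule with budget $\beta$* assigns numbers $p(y\mid S,x)\in[0,1]$ whose sum over $y$ is at most $\beta$. Its risk is $\mathbb E[1-p(h(X)\mid S,X)]$. For integer $\beta$, rules are equivalent to randomized list learners. To sample a list, place half-open intervals of lengths $p(y\mid S,x)$ end to end and keep those that meet $\xi+\mathbb Z$, with $\xi$ uniform in $[0,1)$ (Madow, 1949).

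Under convex combinations of rules, budgets and risks average. Under products of rules for the factors, budgets multiply and the risk is at most the sum of the risks.

## 3 The Finite-Sample Spectrum

Let $k=K(\mathcal H)<\infty$. The *branching number* of $\mathcal H$ is

$$b(\mathcal H)=\sup_{x,x',y}\big|\{h(x):h\in\mathcal H,\ h(x')=y\}\big|.$$

When it is finite, one example yields an error-free list of this size. Thus $b(\mathcal H)\ge k$. We compare $\mathcal H$ with three nested patterns, obtained from a cube by adding a point, a facet, or a facet in every direction:

$$\mathsf P_m=[k]^m\cup\{(k+1,1,\dots,1)\},\qquad \mathsf F_m=[k+1]\times[k]^{m-1},$$

$$\mathsf S_m=\{w\in[k+1]^m:\ w_i=k+1\text{ for at most one }i\}.$$

Exactly one row of the following table applies to $\mathcal H$.

| Type $\tau$ | Condition | $\phi_\tau(r,t)$ |
|---|---|---|
| 1 | $b<\infty$; some $\mathsf P_m$ does not occur | $0$ |
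| 2 | $b<\infty$; all $\mathsf P_m$ occur, some $\mathsf F_m$ does not | $\log(1+r/t)$ |
| 3 | $b<\infty$; all $\mathsf F_m$ occur, some $\mathsf S_m$ does not | $r/t$ |
| 4 | $b<\infty$; all $\mathsf S_m$ occur | $\min\{r,(r/t)\log(1+r/t)\}$ |
| 5 | $b=\infty$ | $r$ |

Fix a finite family $\mathscr F$ of classes with finite list numbers. Throughout, the positive constants $c,C,m_0$ and those in $\asymp$ depend only on $\mathscr F$, and may change from line to line. Let $\mathcal H_1,\dots,\mathcal H_r\in\mathscr F$, with arbitrary repetitions. Put

$$k_j=K(\mathcal H_j),\qquad b_j=b(\mathcal H_j),\qquad M=\prod_jk_j,\qquad B=\prod_jb_j,$$

and let $r_\tau$ be the number of factors of type $\tau$. We read $L/\infty$ as zero.

**Theorem 1 (Finite-sample spectrum).** *For all integers $r,n\ge1$ and $L\ge M$, with $t=1+\log(L/M)$,*

$$\mathfrak R_L\Big(n;\bigotimes_{j=1}^r\mathcal H_j\Big)\asymp\Big(1-\frac LB\Big)_+\min\Big\{1,\frac\Phi n\Big\},\qquad\text{where }\ \Phi=1+\sum_{\tau=2}^5\phi_\tau(r_\tau,t).$$

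For a power of type 3, the effective dimension falls in inverse proportion to $t$. For type 4, its order does not change until $L/M$ is superpolynomial in $r$. For type 5, no finite list changes its order. The case $t=1$ gives the following.

**Corollary 2 (Trichotomy at the critical size).** *Let $k=K(\mathcal H)<\infty$ and $r,n\ge1$. If $b(\mathcal H)=k$, then $\mathfrak R_{k^r}(n;\mathcal H^r)=0$. Otherwise,*

$$\mathfrak R_{k^r}(n;\mathcal H^r)\asymp\begin{cases}1/n&\text{for type 1},\\ \min\{1,\log(2r)/n\}&\text{for type 2},\\ \min\{1,r/n\}&\text{for types 3, 4 and 5}.\end{cases}$$

For every $k\ge2$, Appendix B gives classes of all five types with $b>k$ and $d_k=1$. Each has a one-factor curve of order $1/n$. The examples of types 2, 3 and 4 even share all their list-DS dimensions. These dimensions therefore cannot determine the product curve.

**Theorem 3 (Below the critical size).** *For $r,n\ge1$ and $1\le L<M$, put $\lambda=L/M$ and write*

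$$\mathfrak R_L\Big(n;\bigotimes_j\mathcal H_j\Big)=1-\lambda+\lambda\Delta .$$

*Then*

$$c\min\Big\{1,\frac{r_3+r_4}n\Big\}\ \le\ \Delta\ \le\ C\min\Big\{1,\ \frac{r_3+r_4+r_5}n+rn\,e^{-c(1-\lambda)n}\Big\}.$$

Theorems 1 and 3 together contain (1). Classes with finite label sets never have type 5. For a fixed product of such classes and a fixed $L<M$, the excess over the limit is thus $\Theta(1/n)$ if some factor has type 3 or 4, and $O(e^{-\Omega(n)})$ otherwise.

## 4 Proof of the Spectrum Theorem

The proof has four steps. We reduce learning to dimension bounds on finite traces. We then bound the erasure entropy of each type. A separate argument treats type 2 at the critical size. Finally, the three patterns supply matching hard instances.

### 4.1 From traces to learners

If $b=b(\mathcal H)<\infty$, let $\mathcal T_m(\mathcal H)$ be the family of nonempty subsets of $[b]^m$ that occur in $\mathcal H$. These families are closed under nonempty subsets, projections, and permutations of coordinates or of the labels in a coordinate.

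Suppose every $b_j$ is finite. A *product trace* on $m$ points is a set $W=\bigotimes_jW^j$ with $W^j\in\mathcal T_m(\mathcal H_j)$. Its points are the tuples $w=(w^1,\dots,w^r)$ with $w^j\in W^j$, and the $i$-th label of $w$ is $(w^1_i,\dots,w^r_i)$. Every $i$-line of $W$ is a product of $i$-lines of the factors. Projections of product traces are product traces.

**Lemma 4 (Leave one out).** *Suppose every product trace $W$ on $n$ points admits functions $p_i:W\to[0,1]$ that sum to at most $\beta$ on each $i$-line and satisfy $\sum_i(1-p_i(w))\le d$ for all $w$. Then some rule with budget $\beta$ has risk at most $d/n$ from $n$ examples.*

*Proof.* The hypotheses consistent with the first example form a product class, whose $j$-th factor has at most $b_j$ labels at each point. Insert the test point at a uniformly random position $i$ among the other $n-1$ training points. Up to renaming, this class restricts to a product trace on the resulting tuple. Fix the renaming and $p_1,\dots,p_n$ as functions of the first example and the tuple.

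The training labels identify an $i$-line, on which we predict with $p_i$. The position $i$ is independent of the first example and the tuple, so the risk is at most $d/n$. □

The next lemma adapts the rank argument of Pabbaraju (2026). The difference is that the dimension hypothesis is imposed on one direction at a time. The flow step goes back to Haussler et al. (1994).

**Lemma 5 (Directional density).** *Let $W\subset\mathbb N^m$ be finite, and let $U_i$ be the union of its $i$-lines with more than $\ell$ points. Suppose $d_\ell(U_i)\le d$ for every $i$, where $d$ is an integer. Then one can select at most $\ell$ points on each line so that every point is unselected on at most $d$ of its $m$ lines. In particular, this holds if $d_\ell(W)\le d$.*

*Proof.* Fix $F\subseteq W$. Among the monomials with at most $d$ exponents $\ge\ell$, choose a maximal family $\mathcal M$ that is linearly independent on $F$. Then $|\mathcal M|\le|F|$. By (F3), $\mathcal M$ spans all functions on $F\cap U_i$.

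A monomial whose $i$-th exponent is below $\ell$ restricts to a polynomial of degree below $\ell$ on each $i$-line. On $F\cap U_i$, such monomials span a space of dimension at most $\sum_\Gamma\min\{\ell,|\Gamma\cap F|\}$, summed over the $i$-lines $\Gamma\subseteq U_i$. Hence at least $\sum_\Gamma(|\Gamma\cap F|-\ell)_+$ members of $\mathcal M$ have $i$-th exponent $\ge\ell$. The $i$-lines outside $U_i$ would contribute zero to this sum. Summing over $i$ gives

$$\sum_{\text{all lines }\Gamma}(|\Gamma\cap F|-\ell)_+\le d|F|.\tag{3}$$

Build a network with an arc of capacity $a_\Gamma=(|\Gamma|-\ell)_+$ from the source to each line, unit arcs from each line to its points, and an arc of capacity $d$ from each point to the sink. A cut whose source side contains exactly the points $F$ has capacity at least

$$d|F|+\sum_\Gamma\min\{a_\Gamma,|\Gamma\setminus F|\}=d|F|+\sum_\Gamma\big(a_\Gamma-(|\Gamma\cap F|-\ell)_+\big)\ge\sum_\Gamma a_\Gamma .$$

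So an integral flow saturates all source arcs. On each line, select the points that receive no flow from it. □

### 4.2 The erasure entropy of one factor

For a random vector $Y$, its *erasure entropy* (Verdú & Weissman, 2008) is $\mathrm H^-(Y)=\sum_i\mathrm H(Y_i\mid Y_{-i})$. The chain rule gives $\mathrm H^-(Y)\le\mathrm H(Y)$. If $Y$ is uniform on an $m$-dimensional pseudo-cube of width $v$, then $\mathrm H^-(Y)\ge m\log v$.

A *forecast* on $W$ is a family of functions $q_i:W\to(0,1]$ that sum to at most one on each $i$-line. For every $Y$ supported on $W$, Gibbs' inequality gives

$$\mathrm H^-(Y)\le\mathbb E\sum_i\log\frac1{q_i(Y)}.\tag{4}$$

Distances below are Hamming distances. We use the standard fact that a ball of radius $\eta m$ in $[b]^m$ has at most $e^{\alpha m}$ points, where $\alpha\to0$ as $\eta\to0$ for fixed $b$.

**Lemma 6 (Gluing).** *Fix $b\ge k\ge2$. There are $c,m_0>0$ with the following property. Let $m\ge m_0$ and $U\subseteq W\subseteq[b]^m$. Suppose $|U|\le(k-\frac12)^m$ and $U$ contains every line of $W$ with more than $k$ points. Then $W$ has a forecast whose excess $z(w)=\sum_i\log\frac1{kq_i(w)}$ satisfies:*

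*(a) $z\le e^{-cm}$ on $W$;*

*(b) $z\le-cm$ on $U$;*

*(c) $z(w)\le0$ whenever $w$ lies on a line with fewer than $k$ points.*

*Proof.* If $U$ is empty, use the uniform distribution on each line. Otherwise define $\rho\in(0,1)$ by $k^\rho=k-\frac14$. Let $N$ be the set of points of $W$ within distance $R=\lfloor\eta m\rfloor$ of $U$. For a small constant $\eta$, we have $|N|\le k^{\rho m}$.

For $w\in N$, let $\pi_i(w)$ be the conditional probability of $w_i$ given $w_1,\dots,w_{i-1}$ under the uniform distribution on $N$. These numbers form a forecast on $N$, and

$$\sum_i\log\frac1{\pi_i(w)}=\log|N|\le\rho m\log k.$$

Give a line at distance $\delta$ from $U$ the weight $\rho^\delta$ if $\delta<R$, and weight zero otherwise. Lines of positive weight lie inside $N$. Let $\Gamma_i$ be the $i$-line through $w$ and $\theta_i$ its weight. Define

$$q_i(w)=\frac{1-\theta_i}{|\Gamma_i|}+\theta_i\pi_i(w),$$

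omitting the last term when $\theta_i=0$. This is a forecast, and convexity gives

$$z(w)\le\sum_i\theta_i\Big(\log\frac1{\pi_i(w)}-\log k\Big)-\sum_i(1-\theta_i)\log\frac k{|\Gamma_i|}.\tag{5}$$

Lines with more than $k$ points have weight one, so every term of the second sum is nonnegative. Let $\delta$ be the distance from $w$ to $U$. Each line through $w$ has distance $\delta$ or $\delta-1$. We bound the first sum in (5) by cases.

- If $\delta=0$, it is at most $-(1-\rho)m\log k$.
- If $0<\delta<R$, it is at most $\rho^{\delta-1}\cdot\rho m\log k-\rho^\delta m\log k=0$.
- If $\delta=R$, it is at most $\rho^Rm\log k$.
- If $\delta>R$, it is zero.

This proves (a) and (b). For (c), only $\delta=R$ remains. A line with fewer than $k$ points then contributes at least $(1-\rho^{R-1})\log\frac k{k-1}$ to the second sum. For large $m$, this exceeds $\rho^Rm\log k$. □

For a class with finite $k=K(\mathcal H)$ and $b=b(\mathcal H)$, define

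$$\Lambda(m)=\sup\{\mathrm H^-(Y):Y\text{ is supported on a member of }\mathcal T_m(\mathcal H)\}-m\log k.$$

**Proposition 7 (Entropy by type).** *For $m\ge m_0$, the quantity $\Lambda(m)$ is at most $0$ for type 1, at most $e^{-cm}$ for type 2, at most $C$ for type 3, and at most $C\log m$ for type 4.*

*Proof.* Let $Y$ be supported on $W\in\mathcal T_m(\mathcal H)$. Put $d=d_k(\mathcal H)$, which is finite by (F1).

*Type 4.* By (F4), $\mathrm H^-(Y)\le\log|W|\le m\log k+d\log(1+2^bm)$.

*Type 3.* On every projection of $W$, fix the selection from Lemma 5 with $\ell=k$. Let $J\subset[m]$ be a uniformly random set of size $\lfloor m/2\rfloor$, independent of $Y$, and put $m'=m-|J|$. For $i\notin J$, the selection on $W_{J\cup\{i\}}$ gives a list $A_i$ determined by $J$ and $Y_J$. Pad it to $k$ elements of $[b]$. Let $a$ count the indices $i\notin J$ with $Y_i\notin A_i$. For a uniform $i\notin J$, the index $i$ is uniform in $J\cup\{i\}$ given that set. Hence

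$$\mathbb Ea\le\frac{m'd}{|J|+1}\le d.$$

Some $\mathsf S_s$ does not occur. Lemma 11 in Appendix A therefore shows that, for any fixed lists, at most $k^{m'}e^{C(a+1)}$ points of $W_{J^c}$ have exactly $a$ labels outside the lists. Spread mass $2^{-a-1}$ uniformly over these points, for each $a$. For fixed $J$, the chain rule and Gibbs' inequality give

$$\sum_{i\notin J}\mathrm H(Y_i\mid Y_{-i})\le\mathrm H(Y_{J^c}\mid Y_J)\le m'\log k+C\,\mathbb E[a+1\mid J].$$

Averaging over $J$ yields $\frac{m'}m\mathrm H^-(Y)\le m'\log k+C(d+1)$. Since $m'\ge m/2$, the claim follows.

*Types 1 and 2.* If $b=k$, then $\mathrm H^-(Y)\le m\log k$ and we are done. Assume $b>k$. This forces $k\ge2$. Indeed, if $k=1$ then $[2]\times\{1\}$ occurs, and repeating its second point produces every $\mathsf F_m$.

Some $\mathsf F_s$ with $s\ge2$ does not occur. For $i\in[m]$ and $A\subseteq[b]$, let $G_{i,A}\subseteq[b]^{[m]\setminus\{i\}}$ consist of the vectors all of whose completions by a label in $A$ lie in $W$. If $|A|=k+1$, no projection of $G_{i,A}$ on $s-1$ coordinates contains a product of $k$-element sets. By (F4), each projection of $G_{i,A}$ on $g$ coordinates has at most $(k-1)^g(1+2^bg)^s$ points.

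Let $U_i$ be the union of the $i$-lines with more than $k$ points. Summing over $A$ and over the $i$-th label gives

$$|(U_i)_I|\le C\big(k-\tfrac34\big)^{|I|}\qquad\text{for every }I\subseteq[m].\tag{6}$$

This holds for every $m$. For large $m$, Lemma 6 applies to $U=\bigcup_iU_i$. Part (a) and (4) settle type 2.

For type 1, choose $s\ge2$ so that $\mathsf P_s$ does not occur. Call two points adjacent if they share a line. It suffices to find a forecast with $z\le0$ on each connected component, so assume $W$ is connected. If no line has more than $k$ points, use the uniform forecast. Otherwise fix a direction $i$ that has such a line.

We claim that, even for $|A|=k$, no projection of $G_{i,A}$ on a set $J$ of $s-1$ coordinates contains a product of $k$-element sets. Suppose one does. Then $W_{J\cup\{i\}}$ contains a product $Q$ of $k$-element sets. This projection is connected and has more than $k$ labels in coordinate $i$. So some point outside $Q$ is adjacent to a point of $Q$. Together with $Q$ it forms a copy of $\mathsf P_s$, a contradiction.

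By (F4), the union $U'$ of the $i$-lines with *at least* $k$ points now has size at most $C(k-\frac34)^m$. Apply Lemma 6 to $U\cup U'$. Part (b) covers the points of $U'$, and part (c) covers all other points. □

### 4.3 One sparse factor suffices

Entropy alone does not give the type 2 bound at $L=M$, because $\log(M+1)-\log M$ can be exponentially small in $r$. We use the following observation instead. If one factor lies in a sparse set, its saving in Lemma 6(b) pays for the excess of all the others.

**Lemma 8 (Sparse factor).** *Suppose all factors have type 1 or 2. There are constants $\sigma\in[\frac12,1)$ and $C_1$ with the following property. Let $W=\bigotimes_jW^j$ be a product trace, and let $g\ge C_1\log(2r)$ be an integer. Let $V^j\subseteq W^j$, with $V^j$ empty if $b_j=k_j$. Suppose every projection of $V^j$ on $g$ coordinates has at most $(k_j-\frac23)^g$ points. Then*

$$V=\{w\in W:\ w^j\in V^j\text{ for some }j\}$$

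*satisfies $d_\ell(V)<g$ for every positive integer $\ell\ge\lfloor\sigma M\rfloor$.*

*Proof.* Fix a set $I$ of $g$ coordinates. If $b_j=k_j$, use the constant forecast $1/k_j$ on $W^j_I$. Otherwise apply Lemma 6 to $W_I^j$, taking for $U$ the union of $V_I^j$ and all lines of $W_I^j$ with more than $k_j$ points. By (6), its size is at most $(k_j-\frac12)^g$ when $C_1$ is large.

Let $c\le1$ be valid in Lemma 6 for all the classes concerned. The product $q$ of the factor forecasts is a forecast on $W_I$. For $w\in V_I$ and large $C_1$,

$$\sum_{i\in I}\log\frac1{Mq_i(w)}\le re^{-cg}-cg\le-\frac{cg}2 .$$

Put $\sigma=e^{-c/2}$. By (4), every $Y$ supported on $V_I$ has $\mathrm H^-(Y)\le g\log(\sigma M)$. So $V_I$ contains no pseudo-cube of width $\ell+1>\sigma M$. A pseudo-cube of higher dimension would yield one of dimension $g$ by fixing labels. □

Let $U_i^j$ be the union of the $i$-lines of $W^j$ with more than $k_j$ points. An $i$-line of $W$ with more than $M$ points has such a line among its factors. Fix $i$ and apply Lemma 8 with $V^j=U_i^j$, as (6) permits. The union of the $i$-lines of $W$ with more than $M$ points then has $M$-DS dimension at most $C\log(2r)$. Lemmas 5 and 4 give

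$$\mathfrak R_M\Big(n;\bigotimes_j\mathcal H_j\Big)\le\frac{C\log(2r)}n\qquad\text{if all factors have type 1 or 2.}\tag{7}$$

### 4.4 Wide pseudo-cubes

Call $F$ *anchored* in a class if $F\times\{1\}$ occurs in it. Products of anchored sets are anchored in the product class, and their line sizes multiply.

A class with list number $k$ has anchored pseudo-cubes of width $k$ in every dimension. For $k\ge2$, take one of higher dimension by (F1) and fix the extra labels. For $k=1$, take a single point. Likewise, if all members of one of the three pattern families occur, then each is anchored, with its coordinates in any order.

The next lemma is the standard heavy-point argument (Ehrenfeucht et al., 1989).

**Lemma 9 (Anchored lower bound).** *If an $m$-dimensional pseudo-cube of width $v>L\ge1$ is anchored in $\mathcal G$, then*

$$\mathfrak R_L(n;\mathcal G)\ge\Big(1-\frac Lv\Big)\frac m{e(m+n)}.$$

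*Proof.* All lines have at least two points, so the $m$ domain points and the anchor are distinct. Give each of the $m$ points mass $1/(m+n)$, and give the rest to the anchor. Draw the target uniformly from the pseudo-cube.

The test point is an unseen cube point with probability $\frac m{m+n}(1-\frac1{m+n})^n\ge\frac m{e(m+n)}$. Even given all other labels, its label is then uniform on at least $v$ values. □

**Lemma 10 (Hard instances).** *Let $\mathcal H$ have type $\tau\ge2$ and list number $k$. Let $t\ge1$, and suppose $\phi_\tau(r,t)$ exceeds a sufficiently large constant. Then a pseudo-cube of width $e^tk^r$ and dimension at least $c\,\phi_\tau(r,t)$ is anchored in $\mathcal H^r$.*

*Proof.* Put $u=r/t$, which is large when $\tau\le4$. Any copies of $\mathcal H$ not used below contribute pseudo-cubes of width $k$.

*Type 5.* Take $m=r$. Copy $j$ supplies an arbitrarily long anchored line in direction $j$, and repeats its anchor point in the other coordinates. The product has arbitrarily large width.

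*Type 3.* Put $a=\lceil t/\log(1+1/k)\rceil$ and $m=\lfloor r/a\rfloor\ge cu$. For each direction $i$, let $a$ copies supply $\mathsf F_m$ with its long side in direction $i$. The product has width $(1+1/k)^ak^r\ge e^tk^r$.

*Type 4.* A block uses $2m$ copies of $\mathsf S_m$. Keep the tuples in which, at every coordinate, exactly one copy has label $k+1$. Along an $i$-line, $m-1$ copies have used this label elsewhere. Any one of the other $m+1$ may use it at $i$, and the remaining $2m-1$ copies are free in $[k]$. So the block has width $(m+1)k^{2m-1}$, a gain of at least $m/k$ over $k^{2m}$.

Take $m=\lfloor\phi_4(r,t)/16\rfloor$. For large $u$ we have $\phi_4(r,t)\ge u$, and hence $\log(m/k)\ge\frac12\log(1+u)$. Thus $\lceil2t/\log(1+u)\rceil$ blocks gain a factor of at least $e^t$. They use at most $2m+4mt/\log(1+u)\le r$ copies.

*Type 2.* Put $N=3mk^{2m}$. In the product of $N$ copies of $\mathsf P_m$, let $F$ consist of the tuples in which exactly one copy equals the extra point $(k+1,1,\dots,1)$. In directions $2,\dots,m$, the lines of $F$ have $k^{N-1}$ points. In direction 1, a line has $Zk^{N-1}$ points, where $Z$ counts the copies whose last $m-1$ labels all equal 1. For a uniform point of $F$,

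$$Z\sim1+\mathrm{Bin}(N-1,k^{1-m}),\qquad\text{so}\qquad\mathbb E[1/Z]\le k^{m-1}/N.$$

Let $F'$ be the product of $m$ versions of $F$, one for each choice of the special direction. The number of $i$-lines in $F'$ equals $|F'|$ times the expected reciprocal size of the $i$-line through a uniform point. So the total number of lines is at most

$$|F'|\cdot m\cdot k^{-(N-1)m}\cdot\frac{k^{m-1}}N\le\frac{|F'|}{v},\qquad v=3k^{mN}.$$

While some line has a positive number of remaining points below $v$, delete those points. Each line is used at most once, so fewer than $|F'|$ points are deleted. What remains is a pseudo-cube of width $v$.

A block of $mN=3m^2k^{2m}$ copies therefore gains a factor of 3. Use $\lceil t\rceil\le2t$ blocks, with $m$ the largest integer such that $6m^2k^{2m}\le u$. This needs at most $r$ copies, and $m\ge c\log(1+u)$. □

### 4.5 Combining the factors

*Proof of Theorem 1.* Each $1+\phi_\tau(r,t)$ changes by at most a constant factor when $r$ or $t$ does. We use this without further comment.

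*Upper bound for a power.* Let $\mathcal H$ have type $\tau$, let $L\ge k^r$, and put $u=r/t$. We claim that

$$\mathfrak R_L(n;\mathcal H^r)\le\frac{C(1+\phi_\tau(r,t))}n.\tag{8}$$

By (F2) and the union bound, the risk is at most $Cr/n$. This settles type 5, and types 3 and 4 when $t\le2$. Inequality (7) settles type 2 when $t\le2$.

For the other cases, suppose a product trace on $m\ge m_0$ points contains a pseudo-cube of width $L+1$. Let $Y=(Y^1,\dots,Y^r)$ be uniform on it. Entropy is subadditive and decreases under conditioning, so

$$m\log(L+1)\le\mathrm H^-(Y)\le\sum_j\mathrm H^-(Y^j)\le rm\log k+r\Lambda(m).$$

Hence $m(t-1)<r\Lambda(m)$. By Proposition 7, this is impossible for type 1, for every $t\ge1$. When $t>2$, it gives $m<2u\Lambda(m)$. For types 2, 3 and 4, respectively, we obtain

$$m\le C(1+\log(1+u)),\qquad m\le Cu,\qquad m\le C(1+u\log(1+u)).$$

Together with $m_0$, these bound the $L$-DS dimension of every product trace. Lemmas 5 and 4 give (8). For type 4, we take the better of this bound and the union bound.

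*Upper bound in general.* Group equal factors into $s\le|\mathscr F|$ powers, with critical sizes $M_1,\dots,M_s$. Give group $a$ the budget $L_a=\lfloor M_a(L/M)^{1/s}\rfloor\ge M_a$. Then $\prod_aL_a\le L$, and

$$1+\log(L_a/M_a)\ge1-\log2+\frac{t-1}s\ge\frac t{4s}.$$

Summing (8) over the groups bounds the risk by $C\min\{1,\Phi/n\}$. This suffices if $L\le B/2$. If $L\ge B$, the risk is zero.

It remains to treat $B/2<L<B$. Put $L_0=\max\{M,\lceil B/2\rceil\}$, so that $L_0\le L\le2L_0$. Since $M<B$, some $j$ has $M\le\frac{k_j}{k_j+1}B$. Also $\lceil B/2\rceil\le2B/3$. Hence $B-L_0\ge cB$.

Mix the rule for $L_0$, with weight $(B-L)/(B-L_0)$, and the error-free rule with budget $B$. The mixture has budget $L$ and risk at most $C(1-L/B)\min\{1,\Phi/n\}$.

*Lower bound.* Assume $L<B$. A single line with $B$ points is anchored in the product if $B<\infty$, and one with $2L$ points is anchored otherwise. Lemma 9 with $m=1$ gives risk at least $c(1-L/B)/n$. This suffices when $\Phi$ is at most a constant.

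Otherwise, some class of a type $\tau\ge2$ appears $r_*$ times, with $\phi_\tau(r_*,t)\ge c\Phi$. Apply Lemma 10 to these copies. Let every other factor contribute a pseudo-cube of width $k_j$. The product is anchored, has dimension at least $c\Phi$, and has width $e^tM=eL$. Lemma 9 gives risk at least $c\min\{1,\Phi/n\}$. □

## 5 Convergence Below the Critical Size

The lower bound in Theorem 3 uses independent Bayes experiments, as in Dewasurendra (2026), with one rare point added to each factor of type 3 or 4. The upper bound repeats the gluing argument with inclusion probabilities in place of forecasts.

*Proof of Theorem 3. Lower bound.* For a factor with list number $k$, take a uniform target on an $m$-dimensional pseudo-cube of width $k$, and the uniform marginal on its points. The test point has been seen with probability at most $n/m$. So the largest posterior probability of a test label has expectation at most $1/k+n/m$. For $k=1$ this bound is trivial.

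For a factor of type 3 or 4, use a uniform target on $\mathsf F_{m+1}$ instead. Give the first point mass $p=1/(2k(k+1)n)$, and spread the rest uniformly. The same expectation is now at most

$$p\Big(\frac1{k+1}+np\Big)+\frac{1-p}k+\frac nm=\frac1k\Big(1-\frac1{4k(k+1)^2n}\Big)+\frac nm.$$

Run the factor experiments independently. The posterior of the tuple label is a product, and an $L$-list captures at most $L$ times its largest atom. Letting $m\to\infty$ gives

$$1-\mathfrak R_L\Big(n;\bigotimes_j\mathcal H_j\Big)\le\lambda\,e^{-c(r_3+r_4)/n},$$

which implies the lower bound on $\Delta$.

*Upper bound.* Put $\varepsilon=1-\lambda$. First suppose all factors have type 1 or 2. For any real $\lambda\in(0,1)$, we construct a rule with budget $\lambda M$, all values at most $2\lambda$, and success probability at least

$$\lambda\big(1-Crn\,e^{-c\varepsilon n}\big).\tag{9}$$

Take $\sigma$ from Lemma 8, and put $\kappa=1/\sigma-1\in(0,1]$ and $g=\lfloor\kappa\varepsilon n/4\rfloor$. We may assume $g\ge C_2\log(2rn)$ for a large constant $C_2$. Otherwise (9) is nonpositive for suitable $c$ and $C$.

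Let $W$ be a product trace on $n$ points, and let $U$ be the union of its lines with more than $M$ points. If $U$ is empty, use $p_i\equiv\lambda$. Otherwise some factor has $b_j>k_j\ge2$, so $\ell=\lfloor\sigma M\rfloor\ge1$.

Put $R=\lfloor\eta g\rfloor$, and let $N$ be the set of points of $W$ within distance $R$ of $U$. Let $V^j$ be the set of points of $W^j$ within distance $R$ of $\bigcup_iU_i^j$. Every $w\in N$ has $w^j\in V^j$ for some $j$.

By (6), a projection of $V^j$ on $g$ coordinates is covered by at most $Cn(k_j-\frac34)^g$ balls of radius $R$. For small $\eta$ and large $C_2$, it has at most $(k_j-\frac23)^g$ points, and $R\ge1$. Lemma 8 gives $d_\ell(N)<g$. By Lemma 5, we can select at most $\sigma M$ points on each line of $N$ so that each point is unselected at most $g$ times.

Give a line of $W$ at distance $\delta$ from $U$ the weight $2^{-\delta}$ if $\delta<R$, and weight zero otherwise. Lines of positive weight are lines of $N$. With $\theta_i$ the weight of the $i$-line through $w$, define

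$$p_i(w)=\lambda\Big(1-\theta_i+\theta_i(1+\kappa\varepsilon)\mathbf 1\{w\text{ is selected on its }i\text{-line}\}\Big).$$

Then $p_i\le\lambda(1+\varepsilon)\le\min\{1,2\lambda\}$. A line of weight below one has at most $M$ points, and $(1+\kappa)\sigma=1$. So $p_i$ sums to at most $\lambda M$ on each line.

If $w$ has distance $\delta<R$ from $U$, all its weights lie in $[2^{-\delta},2^{1-\delta}]$. Therefore

$$\sum_i\Big(\frac{p_i(w)}\lambda-1\Big)\ge2^{-\delta}\big(\kappa\varepsilon(n-g)-2g\big)\ge0.$$

If $\delta\ge R$, every $p_i(w)$ is at least $\lambda(1-2^{1-R})$. The rule of Lemma 4 thus has success probability at least $\lambda(1-2^{1-R})$, which proves (9).

In general, use this rule for the factors of types 1 and 2, or the constant $\lambda$ if there are none. Multiply it by the indicator of the Cartesian list for the other factors. By (F2), that list fails with probability at most $C(r_3+r_4+r_5)/n$. The combined budget is $L$. Since the first rule is bounded by $2\lambda$, the success probability drops by at most $2\lambda$ times this failure probability. Finally, $\Delta\le1$ because the risk is at most one. □

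## 6 Related Work and Discussion

**Direct sums.** The closest work is Dewasurendra (2026), which proves the limit (1) and the multiplicativity of $K$. The questions and the basic products of pseudo-cubes come from Hanneke et al. (2024a;b). They obtain a lower bound linear in $r$ for ordinary learners when the DS dimension is at least two, so that case of Corollary 2 is known. The sublinear cases with nonzero risk require $K\ge2$. More et al. (2026) show that one-factor rates do not determine product rates in the agnostic setting with single predictions.

**List learnability.** Pabbaraju (2026) determines the optimal realizable sample complexity in the worst case over classes of a given list-DS dimension, using the spanning theorem of Hanneke et al. (2026). For an individual class, the upper and lower bounds in terms of $d_L$ can differ by a factor of order $L$. In our setting that factor can be exponential in $r$, while Theorem 1 has no such loss.

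**Entropy and stars.** Erasure entropy is a Bayesian leave-one-out log loss. Fogel & Feder (2025) study leave-one-out prediction under that loss. For binary classes with $k=1$, the pattern $\mathsf S_m$ is a star set in the sense of Hanneke & Yang (2015). The boundary between types 3 and 4 thus extends their distinction between finite and infinite star number.

**Limitations.** The constants depend on the family of factors, including the sizes of the missing patterns. Below $M$, the bounds need not match when a factor has type 5, and the exponentially small term is only an upper bound. The results concern expected error, and the learners are not claimed to be efficient.

## 7 Conclusion

The list numbers of the factors fix the limiting error of a product. At and above the critical list size, the order of the whole learning curve is fixed by their branching numbers and by three families of patterns. Separate learning is optimal in order at the critical size for powers of types 3, 4 and 5. For the remaining nontrivial classes, joint learning reduces the cost of $r$ tasks from linear to logarithmic or constant.

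## Reproducibility Statement

Section 2 states the learning-theoretic results that we import. Sections 4 and 5, together with Appendix A, prove the theorems. Appendix B verifies the examples. No claim relies on computation.

## A Counting Without Stars

Proposition 7 applies the following lemma after renaming each list to $[k]$.

**Lemma 11 (Few exceptions).** *Let $\mathcal H$ have finite $k=K(\mathcal H)$ and $b=b(\mathcal H)$, and suppose $\mathsf S_s$ does not occur. There is a constant $C$ such that, for all $m$, all $W\in\mathcal T_m(\mathcal H)$ and all $a\ge0$, at most $k^me^{C(a+1)}$ points of $W$ have exactly $a$ labels outside $[k]$.*

*Proof.* The case $a=0$ is trivial, so let $a\ge1$. A *mark* is a pair $(E,y)$ with $E\subseteq[m]$, $|E|=a$ and $y\in([b]\setminus[k])^E$. Its *completions* are the vectors in $[k]^{[m]\setminus E}$ that extend $y$ to a point of $W$. Its *density* is the fraction of $[k]^{[m]\setminus E}$ that they occupy.

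Put $\gamma=1/(2s(s+1)k^s)$. For an integer $N\ge s$, let $T_N$ be the union of the sets $E$ over all marks of density at least $e^{-\gamma N}$. We first prove that

$$|T_N|\le aN.\tag{10}$$

Suppose not. A minimal family of these marks covering $T_N$ has at least $N+1$ members. By minimality, each has a private coordinate that belongs to no other member. Keep $N+1$ of them, with private coordinates $i_0,\dots,i_N$. Project the completions of mark $l$ on the other $N$ private coordinates. The resulting set $G_l\subseteq[k]^N$ has density at least $e^{-\gamma N}$.

Let $Z$ be uniform on $G_l$, and let $I$ be a uniformly random set of $s$ of its coordinates. Han's inequality (Han, 1978) states that $\mathbb E_I\mathrm H(Z_I)\ge\frac sN\mathrm H(Z)$. Hence

$$\mathbb E_I\big[s\log k-\mathrm H(Z_I)\big]\le\gamma s.$$

The bracket is nonnegative, and it is at least $k^{-s}$ whenever $(G_l)_I\ne[k]^s$. That event therefore has probability at most $\gamma sk^s=1/(2(s+1))$.

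Choose distinct indices $l_0,\dots,l_s$ uniformly at random. With probability at least $1/2$, each of their sets $G_l$ projects onto all of $[k]^s$ on the private coordinates of the other $s$ chosen marks. Fix such a choice, and project $W$ on $i_{l_1},\dots,i_{l_s}$. Mark $l_0$ supplies $[k]^s$. For $1\le v\le s$, mark $l_v$ supplies all vectors with one fixed label outside $[k]$ in position $v$ and arbitrary labels from $[k]$ elsewhere. So $\mathsf S_s$ occurs. This contradiction proves (10).

Put $N_0=C_3a^2$ for a large integer $C_3\ge s$, and let $T=T_{N_0}$ and $d=d_k(\mathcal H)$. A point whose mark has density at least $e^{-\gamma N_0}$ has labels in $[k]$ outside $T$. By (F4) and (10), the number of such points is at most

$$|W_T|\,k^{m-|T|}\le k^m(1+2^baN_0)^d.$$

For $N\ge N_0$, inequality (10) shows that at most $(ab(N+1))^a$ marks have density in $[e^{-\gamma(N+1)},e^{-\gamma N})$. Since $a\le\sqrt N$ and $N\ge C_3$, this number is at most $e^{\gamma N/2}$ when $C_3$ is large. The remaining points therefore number at most

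$$k^m\sum_{N\ge N_0}e^{\gamma N/2}e^{-\gamma N}\le Ck^m.$$

Adding the two counts proves the lemma. □

## B All Five Types Occur

Fix $k\ge2$, and regard hypotheses on the domain $\mathbb N$ as sequences. Define

$$\begin{aligned}
\mathcal G_1&=[k]^{\mathbb N}\cup\{(y,k+1,k+1,\dots):k+1\le y\le2k+1\},\\
\mathcal G_2&=[k]^{\mathbb N}\cup\{(k+1,1,1,\dots)\},\\
\mathcal G_3&=[k+1]\times[k]^{\mathbb N},\\
\mathcal G_4&=\{h\in[k+1]^{\mathbb N}:h(x)=k+1\text{ for at most one }x\},\\
\mathcal G_5&=\mathbb N\times[k]^{\mathbb N}.
\end{aligned}$$

Each class contains $[k]^{\mathbb N}$, so $d_{k-1}=\infty$. Each also has $d_k=1$:

- In $\mathcal G_2$, $\mathcal G_3$ and $\mathcal G_5$, exactly one point has more than $k$ labels.
- In $\mathcal G_4$, a two-dimensional pseudo-cube of width $k+1$ would contain $(k+1,k+1)$.
- The two parts of $\mathcal G_1$ use disjoint labels, so a connected subset of a two-point trace lies in one part. The first part has only $k$ labels, and the second varies at only one point.

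By (F1), all five list numbers equal $k$. The first four branching numbers equal $k+1$, and the last is infinite.

The argument for $\mathcal G_1$ also excludes the connected pattern $\mathsf P_2$. The class $\mathcal G_2$ contains every $\mathsf P_m$. It does not contain $\mathsf F_2$, because only one hypothesis uses the label $k+1$. The class $\mathcal G_3$ contains every $\mathsf F_m$. It does not contain $\mathsf S_2$, which needs two distinct points with $k+1$ labels each. The class $\mathcal G_4$ contains every $\mathsf S_m$. Hence $\mathcal G_\tau$ has type $\tau$ for each $\tau$.
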